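# Kirszbraun's Theorem for γ-Paraconvex and Dini-Subsmooth Multifunctions between Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extension of Lipschitz selections of closed multifunctions between Hilbert spaces of arbitrary dimension. If the multifunction is $L$-Lipschitz and has convex graph, every $L$-Lipschitz selection given on part of the domain extends to the whole domain with the same constant. For Lipschitz $\gamma$-paraconvex multifunctions, $1<\gamma\le2$, extension to bounded sets is possible with an explicit loss. The order of this loss yields a characterization of $\gamma$-paraconvexity among Lipschitz multifunctions with convex domain and convex values. Our main result is local and allows nonconvex values. If the graph is subsmooth with a Dini modulus, as convex, $\gamma$-paraconvex and prox-regular graphs are, then the Aubin property implies a local extension theorem. In particular, every nearby point of the graph lies on a Lipschitz selection whose constant is arbitrarily close to the exact Lipschitz bound. For such graphs, metric regularity is therefore equivalent to the existence of Lipschitz right inverses through all nearby points, and the two moduli coincide.

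**Keywords** Paraconvexity · Subsmooth set · Kirszbraun theorem · Lipschitz selection · Metric regularity · Bartle–Graves theorem · Fréchet normal cone

**Mathematics Subject Classification** 49J52 · 49J53 · 54C20 · 54C65

## 1 Introduction and Preliminaries

A generalization of convexity is worth as much as the theorems it supports. For multifunctions, the first of these is the Robinson–Ursescu theorem [19,22]: a closed multifunction with convex graph has the Aubin property over the interior of its domain. Rolewicz [20] introduced $\gamma$-paraconvex multifunctions, and Jourani [10] extended the theorem to them. More recently, Ngai, Tron, Vu and Théra [16] treated general moduli. They showed that all the usual normal cones to a paraconvex graph are described by a single inequality.

The Aubin property compares parameters two at a time: from a solution for one parameter, it produces a nearby solution for another. It does not say that these choices can be made simultaneously, so as to form a Lipschitz *function* of the parameter. We show that in Hilbert spaces they can, at no cost in the modulus, when the normals satisfy an inequality like that of [16] with a Dini remainder.

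Historically, the question goes back to the continuous right inverses of Bartle and Graves [3]. For metrically regular mappings whose inverse has locally closed convex values, Dontchev [7] obtained selections that are continuous and calm at the reference point; see also [8]. Messerschmidt [12] obtained selections that are pointwise Lipschitz on a dense set. For convex values in $\mathbb R^m$, the Steiner point gives Lipschitz selections and parametrizations [1, Chap. 9]. Its constant grows with $m$, and it has no counterpart in infinite dimension [18]. The finiteness principle of Fefferman and Shvartsman [9] also concerns values of bounded dimension.

The dimension of the parameter space matters as well. When it is finite, interpolation on simplices gives local Lipschitz selections of a convex graph, although not with the right constant. When it is infinite, existence itself is in question. It fails even for a linear graph in $\ell^2\times L^4$ (Example 6.3).

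The results of this article concern closed multifunctions between Hilbert spaces. They are the following.

- A Kirszbraun theorem for Lipschitz paraconvex multifunctions with a Dini modulus, with no loss when the graph is convex. It comes with nonexpansive retractions onto the values that are Lipschitz in the parameter (Theorem 4.1).
- A characterization of $\gamma$-paraconvexity by this extension property, for Lipschitz multifunctions with convex domain and values (Theorem 4.2).
- A local Kirszbraun theorem for multifunctions with the Aubin property and a Dini-subsmooth graph (Theorem 5.1). This is the main result.
- Lipschitz right inverses with the exact regularity modulus, for Dini-subsmooth graphs and for strictly differentiable perturbations of convex graphs (Corollaries 5.1–5.3).

To our knowledge, the existence of these Lipschitz selections is new in infinite dimension even for convex graphs. The equality of the moduli appears to be new even in finite dimension.

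Our starting point is the minimax proof of the Kirszbraun–Valentine theorem [11,23], as in Minty [14]. The closest earlier result is due to Ciosmak [6]. He proved that nonexpansive maps extend without increasing their uniform distance to a map $v$, provided that $\|v(x)-\sum t_iv(x_i)\|\le\|x-\sum t_ix_i\|$ for convex combinations. Corollary 3.1 below is a set-valued form of this statement. The use of Schoenberg's embeddings [21] in extension problems is classical [24]. Here they serve a different purpose, which is to absorb the defect of convexity. For nonconvex values, we replace the minimax theorem by a variational argument.

We do not treat moduli that fail the Dini condition, so we do not cover the whole class considered in [16].

### 1.1 Tools from Variational Analysis

Except in Example 6.3, $X,Y,Z$ are real Hilbert spaces, identified with their duals, and products carry the Hilbert norm. Open and closed balls are written $\mathbb B(x,\delta)$ and $\mathbb B[x,\delta]$, and $\mathbb B_Y$ is the closed unit ball of $Y$. A multifunction $F:X\rightrightarrows Y$ is *closed* if $\operatorname{gph}F$ is closed. A *selection* of $F$ on $A$ is a map $s:A\to Y$ with $s(x)\in F(x)$ for all $x\in A$.

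A *weight* is a finitely supported family $t=(t_i)$ of nonnegative numbers with sum $1$. For a family of vectors $(y_i)$, we write $y_t:=\sum t_iy_i$.

The Fréchet subdifferential and normal cone are denoted by $\hat\partial$ and $\hat N$. The indicator function of a set $S$ is $\delta_S$. We use Ekeland's principle and the *fuzzy sum rule* [15, Theo. 2.33], in the following form. Let $f_1,\dots,f_m$ be lower semicontinuous, all but one of them Lipschitz near $u$. If $\xi\in\hat\partial(\sum f_j)(u)$, there are $u_{j,n}\to u$ and $\xi_{j,n}\in\hat\partial f_j(u_{j,n})$ such that $\sum_j\xi_{j,n}\to\xi$ in norm.

**Definition 1.1** *(Lipschitz properties)* The multifunction $F$ is *$L$-Lipschitz* if

$$d(y',F(x))\le L\|x'-x\| \tag{1}$$

for all $x\in\operatorname{Dom}F$ and $(x',y')\in\operatorname{gph}F$. It has the *Aubin property* at $(\bar x,\bar y)\in\operatorname{gph}F$ with constant $L$ if (1) holds for all $x$ near $\bar x$ and all $(x',y')\in\operatorname{gph}F$ near $(\bar x,\bar y)$. The infimum of these constants is $\operatorname{lip}F(\bar x|\bar y)$. The *modulus of metric regularity* is $\operatorname{reg}F(\bar x|\bar y)=\operatorname{lip}F^{-1}(\bar y|\bar x)$; see [8].

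**Definition 1.2** *(Selection modulus)* We denote by $\operatorname{sel}F(\bar x|\bar y)$ the infimum of the numbers $\ell$ for which there is $\delta>0$ with the following property: every point of $\operatorname{gph}F\cap(\mathbb B(\bar x,\delta)\times\mathbb B(\bar y,\delta))$ lies on the graph of an $\ell$-Lipschitz selection of $F$ on $\mathbb B(\bar x,\delta)$.

It is immediate that $\operatorname{lip}F(\bar x|\bar y)\le\operatorname{sel}F(\bar x|\bar y)$.

## 2 Paraconvexity, Subsmoothness and a Jensen Inequality

A *Dini modulus* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\int_0^1\omega(r)\,dr/r<\infty$. We associate with it

$$\Omega(d):=\sum_{k\ge0}\omega(2^{-k}d)\le\frac1{\ln2}\int_0^{2d}\frac{\omega(r)}r\,dr,$$

which tends to $0$ with $d$.

Throughout, $\rho:X\to\mathbb R_+$ is a continuous, convex and even function such that

$$\rho(u)\le\|u\|\,\omega(\|u\|)\quad\text{for all }u\in X, \tag{2}$$

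where $\omega$ is a Dini modulus.

**Definition 2.1** ([16]) A multifunction $F:X\rightrightarrows Y$ is *$\rho$-paraconvex* with constant $\kappa\ge0$ if, for all $x_1,x_2\in X$ and $\tau\in[0,1]$,

$$\tau F(x_1)+(1-\tau)F(x_2)\subseteq F(\tau x_1+(1-\tau)x_2)+\kappa\tau(1-\tau)\rho(x_1-x_2)\mathbb B_Y.$$

For $\rho=\|\cdot\|^\gamma$ with $\gamma>1$, it is called *$\gamma$-paraconvex*.

Such a multifunction has convex domain and convex values. The case $\kappa=0$ is that of a convex graph. By [16, Theo. 3.1], every $(x^*,y^*)\in\hat N_{\operatorname{gph}F}(x,y)$ satisfies

$$\langle x^*,x'-x\rangle+\langle y^*,y'-y\rangle\le\kappa\|y^*\|\rho(x'-x)\quad\text{for all }(x',y')\in\operatorname{gph}F. \tag{3}$$

This leads to a quantitative form of the subsmoothness of Aussel, Daniilidis and Thibault [2].

**Definition 2.2** A closed subset $S$ of a Hilbert space is *Dini-subsmooth* at $\bar p\in S$ if there are $\eta>0$ and a Dini modulus $\omega$ such that

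$$\langle p^*,p'-p\rangle\le\|p^*\|\,\|p'-p\|\,\omega(\|p'-p\|) \tag{4}$$

for all $p,p'\in S\cap\mathbb B(\bar p,\eta)$ and $p^*\in\hat N_S(p)$.

Prox-regular sets satisfy (4) with a linear $\omega$ [17]. By (2) and (3), the graphs of a closed $\rho$-paraconvex multifunction and of its inverse are Dini-subsmooth at every point.

The first lemma relates normals to a value with normals to the graph.

**Lemma 2.1** *Let $F$ be closed and $p=(x,y)\in\operatorname{gph}F$. Assume that (1) holds, for this $x$, at all $(x',y')\in\operatorname{gph}F$ near $p$. Let $y^*\in\hat N_{F(x)}(y)$ be a unit vector. Then there are $p_n\to p$ in $\operatorname{gph}F$ and $(x_n^*,y_n^*)\in\hat N_{\operatorname{gph}F}(p_n)$ such that $y_n^*\to y^*$ in norm, $\limsup\|x_n^*\|\le L$, and $(x_n^*)$ converges weakly.*

***Proof*** For $p'=(x',y')\in\operatorname{gph}F$ near $p$, choose $v\in F(x)$ with $\|v-y'\|\le L\|x'-x\|+\|x'-x\|^2$. Then $\|v-y\|=O(\|p'-p\|)$, and so

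$$\langle y^*,y'-y\rangle=\langle y^*,y'-v\rangle+\langle y^*,v-y\rangle\le L\|x'-x\|+o(\|p'-p\|).$$

Thus $(0,y^*)\in\hat\partial(f+\delta_{\operatorname{gph}F})(p)$, where $f(x',y'):=L\|x'-x\|$. All subgradients of $f$ belong to $L\mathbb B_X\times\{0\}$. Apply the fuzzy sum rule and extract a weakly convergent subsequence. □

The Jensen inequality of [16, Lemma 2.1] involves maxima of $\rho$. We need one that involves only a mean.

**Proposition 2.1** *Let $F$ be closed, $L$-Lipschitz and $\rho$-paraconvex with constant $\kappa$. For all $x\in\operatorname{Dom}F$, all points $(x_i,y_i)\in\operatorname{gph}F$ and all weights $t$,*

$$d(y_t,F(x))\le L\|x_t-x\|+\kappa\sum_it_i\rho(x_i-x). \tag{5}$$

***Proof*** We may assume that $y_t\notin F(x)$. Let $y$ be the projection of $y_t$ onto $F(x)$, and put $y^*:=(y_t-y)/\|y_t-y\|\in\hat N_{F(x)}(y)$. Write (3) for the normals given by Lemma 2.1 and pass to the limit. We obtain $x^*$ with $\|x^*\|\le L$ such that

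$$\langle x^*,x_i-x\rangle+\langle y^*,y_i-y\rangle\le\kappa\rho(x_i-x)\quad\text{for every }i.$$

Averaging with the weight $t$ gives (5). □

The next lemma bounds the last term of (5) by the distance from a point to a barycenter in an auxiliary Hilbert space.

**Lemma 2.2** (Lifting) *Let $\omega$ be a Dini modulus and $d\ge0$. There are a Hilbert space $K$ and a $6\Omega(d)$-Lipschitz map $\phi:X\to K$ such that*

$$\sum_it_i\|x_i-x\|\,\omega(\|x_i-x\|)\le\Big\|\sum_it_i\phi(x_i)-\phi(x)\Big\| \tag{6}$$

*for all weights $t$ and all points with $\|x_i-x\|\le d$.*

***Proof*** Write $\Omega:=\Omega(d)$. If $\Omega=0$, take $\phi=0$. Otherwise, put $r_k:=2^{-k-1}d$ and $\omega_k:=\omega(2r_k)$ for $k\ge0$, so that $\sum\omega_k=\Omega$.

The Gaussian kernel is positive definite on $X$ [21]. Hence there are Hilbert spaces $K_k$ and maps $G_k:X\to K_k$ with

$$\langle G_k(x),G_k(x')\rangle=\exp(-\|x-x'\|^2/r_k^2).$$

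Each $G_k(x)$ is a unit vector, and $\|G_k(x)-G_k(x')\|^2\le2\|x-x'\|^2/r_k^2$. In $K:=\bigoplus_kK_k$, define

$$\phi(x):=\big(4r_k\sqrt{\Omega\omega_k}\,G_k(x)\big)_k,\qquad e(x):=\big(\sqrt{\omega_k/\Omega}\,G_k(x)\big)_k.$$

Then $\|e(x)\|=1$ and $\|\phi(x)-\phi(x')\|^2\le32\Omega^2\|x-x'\|^2$.

Suppose that $0<r:=\|x'-x\|\le d$, and choose $j$ with $r_j<r\le2r_j$. Keeping only the $j$-th term of the sum below, we get

$$\langle e(x),\phi(x)-\phi(x')\rangle=\sum_k4r_k\omega_k\big(1-\exp(-r^2/r_k^2)\big)\ge2r_j\omega_j\ge r\omega(r).$$

Take $x'=x_i$, average, and apply the Cauchy–Schwarz inequality. □

## 3 Extension by One Point

In this section, $S\subseteq Y$ is nonempty and closed, $z\in Z$, and $(y_i,z_i)_{i\in I}$ is a nonempty family in $Y\times Z$ such that

$$\|y_i-y_j\|\le\|z_i-z_j\|\quad\text{for all }i,j\in I.$$

Put

$$q_i(y):=\|y-y_i\|^2-\|z-z_i\|^2,\qquad h(y):=\sup_{i\in I}q_i(y).$$

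We look for a point $y\in S$ with $h(y)\le0$. For every weight $t$,

$$\sum_it_i\|y-y_i\|^2=\|y-y_t\|^2+\tfrac12\sum_{i,j}t_it_j\|y_i-y_j\|^2.$$

Subtracting the same identity in $Z$ gives

$$\sum_it_iq_i(y)\le\|y-y_t\|^2-\|z-z_t\|^2. \tag{7}$$

**Proposition 3.1** *Assume that $S$ is convex and that $d(y_t,S)\le\|z_t-z\|$ for every weight $t$. Then $h(y)\le0$ for some $y\in S$.*

***Proof*** Let $I$ be finite. The weights form a compact simplex, so the minimax theorem and (7) give

$$\inf_{y\in S}h(y)=\max_t\inf_{y\in S}\sum_it_iq_i(y)\le0.$$

The infimum is attained because $h$ is convex, continuous and coercive.

For arbitrary $I$, it follows that the weakly compact sets $S\cap\mathbb B[y_i,\|z-z_i\|]$ have the finite intersection property. They therefore have a common point. □

Given a map $J:E\to Z$, we say that a map $s$ defined on a subset of $E$ is *dominated by $J$* if $\|s(x)-s(x')\|\le\|J(x)-J(x')\|$ on that subset.

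**Corollary 3.1** *Let $E$ be a set, $J:E\to Z$, and let $F:E\rightrightarrows Y$ have nonempty closed convex values. Assume that*

$$d(y_t,F(x))\le\Big\|\sum_it_iJ(x_i)-J(x)\Big\| \tag{8}$$

*for all $x,x_i\in E$, $y_i\in F(x_i)$ and weights $t$. Then every selection on a subset of $E$ that is dominated by $J$ extends to a selection on $E$ dominated by $J$.*

***Proof*** We may assume that the given selection has nonempty domain. By Zorn's lemma, it has a maximal dominated extension $s$. Let $(x_i)$ enumerate the domain of $s$. If some $x\in E$ were outside this domain, Proposition 3.1 with $S=F(x)$, $z=J(x)$, $z_i=J(x_i)$ and $y_i=s(x_i)$ would extend $s$ to $x$. □

When $S$ is not convex, neither the minimax theorem nor weak compactness applies. We assume instead an inequality on normals with a factor $\theta<1$. It forces $\sqrt h$ to have slope at least $\sqrt{1-\theta^2}$ on $S$.

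**Proposition 3.2** *Assume that $(y_i)$ is bounded. Let $H>\inf_Sh$ and $0\le\theta<1$. Suppose that*

$$\langle y^*,y_t-y\rangle\le\theta\|y^*\|\big(\|z_t-z\|^2+h(y)\big)^{1/2} \tag{9}$$

*whenever $y\in S$, $0<h(y)<H$, $y^*\in\hat N_S(y)$ and $t$ is a weight. Then $h(y)\le0$ for some $y\in S$.*

***Proof*** The function $h$ is finite, convex, and Lipschitz on bounded sets. We first check a standard description of its subgradients: if $2(u-w)\in\partial h(u)$ and $\varepsilon>0$, then

$$w\in\operatorname{cl}\operatorname{co}\{y_i:\ q_i(u)>h(u)-\varepsilon\}. \tag{10}$$

Otherwise, there are a unit vector $e$ and $\beta>0$ such that $\langle e,y_i-w\rangle\ge\beta$ for all these indices. For them,

$$q_i(u+\tau e)\le h(u)+2\tau\langle e,u-w\rangle-2\beta\tau+\tau^2\qquad(\tau>0).$$

For the remaining indices, $q_i(u+\tau e)\le h(u)-\varepsilon+O(\tau)$, uniformly in $i$. For small $\tau$, these two estimates contradict the subgradient inequality. This proves (10).

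Suppose now that $h>0$ on $S$. Put $g:=\sqrt{\max\{h,0\}}$ and fix $0<\sigma<\sqrt{1-\theta^2}$. By Ekeland's principle, there is $y\in S$ with $h(y)<H$ that minimizes $g+\sigma\|\cdot-y\|$ on $S$. Since $h(y)>0$, the function $g$ is Lipschitz near $y$. The fuzzy sum rule gives $u_n\to y$, $v_n\to y$ with $v_n\in S$, and

$$\xi_n\in\hat\partial g(u_n),\qquad y_n^*\in\hat N_S(v_n),\qquad\limsup_n\|\xi_n+y_n^*\|\le\sigma.$$

We may assume that $h(u_n)>0$ and $0<h(v_n)<H$ for all $n$.

Define $w_n$ by $g(u_n)\xi_n=u_n-w_n$. Then $2(u_n-w_n)\in\partial h(u_n)$. By (10), there is a weight $t(n)$, supported on indices with $q_i(u_n)>h(u_n)-1/n$, such that $\|y_{t(n)}-w_n\|\le1/n$. Set

$$a_n:=y_{t(n)}-v_n,\qquad\nu_n:=g(u_n)y_n^*,\qquad R_n^2:=\|z_{t(n)}-z\|^2+h(v_n).$$

Since $a_n=-g(u_n)\xi_n+o(1)$, we have

$$\limsup_n\|\nu_n-a_n\|^2\le\sigma^2h(y). \tag{11}$$

On the other hand, (7) at the point $u_n$ gives

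$$\|u_n-y_{t(n)}\|^2\ge\|z-z_{t(n)}\|^2+h(u_n)-1/n.$$

As $(a_n)$ is bounded, it follows that $\|a_n\|^2\ge R_n^2-o(1)$. Applying (9) at $v_n$ to the normal $\nu_n$, we obtain

$$\begin{aligned}\|\nu_n-a_n\|^2&\ge\|\nu_n\|^2-2\theta R_n\|\nu_n\|+\|a_n\|^2\\&\ge\|a_n\|^2-\theta^2R_n^2\\&\ge(1-\theta^2)R_n^2-o(1)\ \ge\ (1-\theta^2)h(y)-o(1).\end{aligned}$$

This contradicts (11). □

## 4 Extension of Selections of Paraconvex Multifunctions

**Theorem 4.1** *Let $F:X\rightrightarrows Y$ be closed, $L$-Lipschitz with $L>0$, and $\rho$-paraconvex with constant $\kappa$, where $\rho$ satisfies (2). Let $E\subseteq\operatorname{Dom}F$ be bounded, and put $\Lambda:=6\kappa\,\Omega(\operatorname{diam}E)$. If $\kappa=0$, the set $E$ may be unbounded, and $\Lambda:=0$.*

*(i) Every $\ell$-Lipschitz selection on a subset of $E$ extends to a selection on $E$ with Lipschitz constant at most $\max\{\ell,L\}+\Lambda$.*

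*(ii) If $\ell\ge2L$, it has an extension with constant at most $(\ell^2+2\Lambda^2)^{1/2}$.*

*(iii) There is a map $r:E\times Y\to Y$ such that $r(x,y)\in F(x)$ for all $(x,y)$, $r(x,y)=y$ when $y\in F(x)$, and*

$$\|r(x,y)-r(x',y')\|^2\le(L+\Lambda)^2\|x-x'\|^2+\|y-y'\|^2.$$

***Proof*** Let $\phi$ be given by Lemma 2.2 for $d=\operatorname{diam}E$, with $\phi=0$ if $\kappa=0$. For $a,b>0$ with $L^2/a^2+1/b^2\le1$, put

$$J(x):=(ax,\ b\kappa\phi(x)).$$

By (5), (2), (6) and the Cauchy–Schwarz inequality, for $x,x_i\in E$ and $y_i\in F(x_i)$,

$$d(y_t,F(x))\le L\|x_t-x\|+\kappa\Big\|\sum_it_i\phi(x_i)-\phi(x)\Big\|\le\Big\|\sum_it_iJ(x_i)-J(x)\Big\|.$$

Thus (8) holds. The map $J$ is $(a^2+b^2\Lambda^2)^{1/2}$-Lipschitz, and it dominates every $\ell$-Lipschitz map when $\ell\le a$. By Corollary 3.1, it remains to choose $a$ and $b$.

$(i)$. Let $M:=\max\{\ell,L\}$. If $\Lambda>0$, take $a^2=M(M+\Lambda)$ and $b^2=(M+\Lambda)/\Lambda$. These values are admissible, and $a^2+b^2\Lambda^2=(M+\Lambda)^2$. If $\Lambda=0$, the last term in (5) vanishes, and we use $J(x)=Mx$.

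$(ii)$. Take $a=\ell$ and $b^2=2$.

$(iii)$. Let $J$ be the map used in $(i)$ for $\ell=L$. On $E\times Y$, the multifunction $(x,y)\mapsto F(x)$ satisfies (8) with respect to the map $(x,y)\mapsto(J(x),y)$. The selection $(x,y)\mapsto y$, defined on $\operatorname{gph}F\cap(E\times Y)$, is dominated by this map. Let $r$ be the extension given by Corollary 3.1. □

***Remark 4.1*** For $F\equiv Y$, part $(i)$ is the Kirszbraun–Valentine theorem. For a closed convex graph, it shows that $F$ is $L$-Lipschitz if and only if $\operatorname{gph}F$ is a union of graphs of $L$-Lipschitz maps on $\operatorname{Dom}F$.

For $\rho=\|\cdot\|^\gamma$, the loss in $(ii)$ has order $(\operatorname{diam}E)^{2\gamma-2}$. Once a free real coordinate is added to the values, this rate characterizes paraconvexity.

**Theorem 4.2** *Let $1<\gamma\le2$. Let $F:X\rightrightarrows Y$ be closed and $L$-Lipschitz, $L>0$, with convex domain and convex values. Put $\hat F(x):=F(x)\times\mathbb R$. The following assertions are equivalent:*

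*(i) $F$ is $\gamma$-paraconvex;*

*(ii) there is $c\ge0$ such that, for all $\ell\ge2L$ and all bounded $E\subseteq\operatorname{Dom}F$, every $\ell$-Lipschitz selection of $\hat F$ on a subset of $E$ extends to a selection on $E$ with constant at most $\big(\ell^2+c(\operatorname{diam}E)^{2\gamma-2}\big)^{1/2}$.*

*Moreover, (ii) holds with $c=0$ if and only if $\operatorname{gph}F$ is convex.*

***Proof*** For $(i)\Rightarrow(ii)$, apply Theorem 4.1$(ii)$ to $\hat F$, with $\Omega(d)=d^{\gamma-1}/(1-2^{1-\gamma})$. This gives $c=0$ when $\kappa=0$.

For $(ii)\Rightarrow(i)$, let $(x_0,y_0),(x_1,y_1)\in\operatorname{gph}F$. Since the values are convex, we may assume that $D:=\|x_1-x_0\|>0$. Put $\ell:=\max\{2L,\|y_1-y_0\|/D\}$, and choose $\hat y_i\in\{y_i\}\times\mathbb R$ with $\|\hat y_1-\hat y_0\|=\ell D$. Extend the selection $x_i\mapsto\hat y_i$ to the midpoint of $x_0$ and $x_1$, and call the new value $\hat y$. By the parallelogram law,

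$$\Big\|\hat y-\frac{\hat y_0+\hat y_1}2\Big\|^2\le(\ell^2+cD^{2\gamma-2})\frac{D^2}4-\frac{\ell^2D^2}4=\frac c4D^{2\gamma}.$$

With $c_0:=\sqrt c/2$, any two points of the graph therefore satisfy

$$d\Big(\frac{y_0+y_1}2,\ F\Big(\frac{x_0+x_1}2\Big)\Big)\le c_0\|x_1-x_0\|^\gamma. \tag{12}$$

We conclude by the usual dyadic argument. The function

$$g(\tau):=d\big((1-\tau)y_0+\tau y_1,\ F((1-\tau)x_0+\tau x_1)\big)$$

is bounded on $[0,1]$, because $F$ is Lipschitz. For $0<\tau\le1/2$, apply (12) to $(x_0,y_0)$ and to the point of the graph at which the distance $g(2\tau)$ is attained. This gives

$$g(\tau)\le\tfrac12g(2\tau)+c_0(2\tau D)^\gamma. \tag{13}$$

Together with the symmetric inequality, (13) yields $\sup g\le2c_0D^\gamma$. Now divide (13) by $\tau$ and iterate until $2^n\tau\in(1/2,1]$. We obtain

$$g(\tau)\le c_1\tau D^\gamma,\qquad c_1:=c_0\Big(4+\frac2{1-2^{1-\gamma}}\Big).$$

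By symmetry, $g(\tau)\le2c_1\tau(1-\tau)D^\gamma$ on $[0,1]$. Distances to the values are attained, so $F$ is $\gamma$-paraconvex with constant $2c_1$. This constant is zero when $c=0$. □

Recall that a closed *convex process* is a multifunction whose graph is a closed convex cone. If its domain is $X$, then $\|F\|:=\sup_{\|x\|\le1}d(0,F(x))$ is finite by the Robinson–Ursescu theorem.

**Corollary 4.1** *Every closed convex process $F:X\rightrightarrows Y$ with domain $X$ has a positively homogeneous selection with Lipschitz constant $\|F\|$. No smaller constant is possible for such a selection.*

***Proof*** If $\|F\|=0$, take $s=0$. Otherwise, the inclusion $F(x')+F(x-x')\subseteq F(x)$ shows that $F$ is $\|F\|$-Lipschitz. By Theorem 4.1, the set of $\|F\|$-Lipschitz selections with $s(0)=0$ is nonempty. It is convex, and compact for pointwise weak convergence. The commuting continuous affine maps $s\mapsto s(\lambda\,\cdot)/\lambda$, $\lambda>0$, preserve it. The Markov–Kakutani theorem gives a common fixed point. The last assertion follows from $d(0,F(x))\le\|s(x)-s(0)\|$. □

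For instance, let $C$ be a closed convex cone with $C-C=X$, and take $F(x):=\{(u,v)\in C\times C:\ u-v=x\}$. We obtain Lipschitz maps $x\mapsto x^\pm\in C$ with $x=x^+-x^-$. Thus the Lipschitz decomposition problem for ordered Banach spaces [13] has a positive answer in every Hilbert space.

## 5 The Aubin Property and Lipschitz Right Inverses

We now come to the main result. The values of $F$ need not be convex or weakly closed.

**Theorem 5.1** *Let $F:X\rightrightarrows Y$ be a closed multifunction between Hilbert spaces whose graph is Dini-subsmooth at $(\bar x,\bar y)$. Let*

$$\operatorname{lip}F(\bar x|\bar y)\le\ell<\ell'<\infty.$$

*Then there is $\delta>0$ such that every $\ell$-Lipschitz selection $s:A\to\mathbb B(\bar y,\delta)$ of $F$, with $\emptyset\ne A\subseteq\mathbb B(\bar x,\delta)$, extends to an $\ell'$-Lipschitz selection of $F$ on $\mathbb B(\bar x,\delta)$.*

***Proof*** *Step 1: choice of the constants.* Fix $\ell<M<a<\ell'$, and then $b>0$ with $M^2/a^2+1/b^2<1$. Put $c:=1+2\ell'$ and $\bar p:=(\bar x,\bar y)$. Choose $\eta>0$ and a Dini modulus $\omega$ such that

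- (4) holds for $\operatorname{gph}F$ in $\mathbb B(\bar p,\eta)$;
- (1) holds with constant $M$ for $x\in\mathbb B(\bar x,\eta)$ and $(x',y')\in\operatorname{gph}F\cap\mathbb B(\bar p,\eta)$.

Take $\delta>0$ so small that $5c\delta\le\eta$ and

$$\theta^2:=\frac{M^2}{a^2}+\frac1{b^2}+4c^2\omega(4c\delta)^2<1,\qquad a^2+b^2\big(12c^2\Omega(4c\delta)\big)^2\le\ell'^2.$$

Apply Lemma 2.2 to the Dini modulus $\omega_1(r):=2c^2\omega(2cr)$, with $d=2\delta$. The resulting map $\phi$ is $12c^2\Omega(4c\delta)$-Lipschitz. Hence

$$J(x):=(ax,\ b\phi(x))$$

is $\ell'$-Lipschitz. It dominates $s$, since $\ell<a$.

By Zorn's lemma, $s$ has a maximal extension among the selections dominated by $J$ on subsets of $U:=\mathbb B(\bar x,\delta)$. Let $p_i=(x_i,y_i)$, $i\in I$, enumerate the graph of this extension. Suppose that some $x\in U$ lies outside its domain. We shall apply Proposition 3.2 with

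$$S=F(x),\qquad z=J(x),\qquad z_i=J(x_i),\qquad H=4c^2\delta^2.$$

*Step 2: localization.* The extension is $\ell'$-Lipschitz and takes a value in $\mathbb B(\bar y,\delta)$. Hence $\|y_i-\bar y\|<c\delta$ for all $i$. By the Aubin property, there is $y^0\in F(x)$ with $\|y^0-\bar y\|<M\delta$. Therefore

$$\inf_Sh\le h(y^0)\le(M+c)^2\delta^2<H.$$

Let $y\in F(x)$ satisfy $0<h(y)<H$, and put $p:=(x,y)$. By the definition of $h$,

$$\|y-y_i\|\le\|z-z_i\|+\sqrt{h(y)}\le\ell'\|x-x_i\|+\sqrt{h(y)}<3c\delta. \tag{14}$$

Thus $\|y-\bar y\|<4c\delta$. Consequently, $p$ and all the points $p_i$ lie in $\mathbb B(\bar p,\eta)$.

*Step 3: verification of (9).* Let $y$ be as in Step 2, and let $y^*\in\hat N_{F(x)}(y)$ be a unit vector. Write (4) for the normals given by Lemma 2.1, and pass to the limit. Since $(1+M^2)^{1/2}\le c$, we obtain $x^*$ with $\|x^*\|\le M$ such that

$$\langle x^*,x_i-x\rangle+\langle y^*,y_i-y\rangle\le c\|p_i-p\|\,\omega(\|p_i-p\|)\quad\text{for all }i. \tag{15}$$

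By (14),

$$\|p_i-p\|\le c\|x_i-x\|+\sqrt{h(y)}\le\max\big\{2c\|x_i-x\|,\ 2\sqrt{h(y)}\big\}.$$

As $\omega$ is nondecreasing, the right-hand side of (15) is at most

$$\|x_i-x\|\,\omega_1(\|x_i-x\|)+2c\,\omega(4c\delta)\sqrt{h(y)}.$$

Average (15) with a weight $t$. Using (6) and then the Cauchy–Schwarz inequality, we get

$$\begin{aligned}\langle y^*,y_t-y\rangle&\le M\|x_t-x\|+\Big\|\sum_it_i\phi(x_i)-\phi(x)\Big\|+2c\,\omega(4c\delta)\sqrt{h(y)}\\&\le\theta\big(\|z_t-z\|^2+h(y)\big)^{1/2}.\end{aligned}$$

This is (9).

Proposition 3.2 now gives $y\in F(x)$ with $\|y-y_i\|\le\|J(x)-J(x_i)\|$ for all $i$, which contradicts maximality. The maximal extension is therefore defined on all of $U$, and it is $\ell'$-Lipschitz. □

**Corollary 5.1** *Let $F:X\rightrightarrows Y$ be closed, with a graph that is Dini-subsmooth at $(\bar x,\bar y)$. Then*

$$\operatorname{sel}F(\bar x|\bar y)=\operatorname{lip}F(\bar x|\bar y),\qquad\operatorname{sel}F^{-1}(\bar y|\bar x)=\operatorname{reg}F(\bar x|\bar y). \tag{16}$$

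*Moreover, let $\ell'>\operatorname{lip}F(\bar x|\bar y)$ and $\varepsilon>0$. On a neighborhood of $(\bar x,\bar y)$, there is a map $r$ such that $r(x,y)\in F(x)$, $r(x,y)=y$ when $y\in F(x)$, and*

$$\|r(x,y)-r(x',y')\|^2\le\ell'^2\|x-x'\|^2+(1+\varepsilon)^2\|y-y'\|^2.$$

***Proof*** If $\operatorname{lip}F(\bar x|\bar y)$ is finite, Theorem 5.1 applied to singletons $A$ gives the first equality. Otherwise both sides are infinite. The second equality is the first one for $F^{-1}$.

For the last assertion, choose $\ell$ strictly between $\operatorname{lip}F(\bar x|\bar y)$ and $\ell'$, with $\ell'/\ell\le1+\varepsilon$. Give $X\times Y$ the norm $(\|x\|^2+\|y\|^2/\ell^2)^{1/2}$, and consider $\tilde F(x,y):=F(x)$. At $((\bar x,\bar y),\bar y)$, this multifunction has a Dini-subsmooth graph and the same Lipschitz bound as $F$. Apply Theorem 5.1 to its $\ell$-Lipschitz selection $(x,y)\mapsto y$, defined on the part of $\operatorname{gph}F$ near $(\bar x,\bar y)$. □

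***Remark 5.1*** The number $\operatorname{lip}F(\bar x|\bar y)$ is the upper limit of the norms of the Fréchet coderivatives of $F$ around $(\bar x,\bar y)$ [15, Theo. 4.7]. By (16), coderivative calculus, such as that developed in [16], thus computes the best constants of single-valued solution maps.

**Corollary 5.2** *Let $F:X\rightrightarrows Y$ be closed and $\rho$-paraconvex, with $\rho$ satisfying (2). Then (16) holds at every $(\bar x,\bar y)\in\operatorname{gph}F$. Furthermore, $F$ has a Lipschitz selection on a neighborhood of $\bar x$ passing through $(\bar x,\bar y)$ if and only if $\bar x\in\operatorname{Int}(\operatorname{Dom}F)$.*

***Proof*** By (3) and Corollary 5.1, we only have to check that $\operatorname{lip}F(\bar x|\bar y)<\infty$ when $\bar x$ is an interior point. For powers of the norm this is due to Jourani [10]. We include the argument.

The function $d(\bar y,F(\cdot))$ is $\rho$-paraconvex and, as $Y$ is reflexive, lower semicontinuous [16, Prop. 2.2 and its proof]. By Baire's theorem, it is bounded on a ball centered at some $x_1$ with $2\bar x-x_1\in\operatorname{Dom}F$. Taking midpoints with $2\bar x-x_1$, we see that it is bounded by some $m$ on a ball $\mathbb B(\bar x,2\delta)$.

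Let $x,x'\in\mathbb B(\bar x,\delta)$ be distinct, and let $y'\in F(x')\cap\mathbb B(\bar y,1)$. Put $u:=x+\delta(x-x')/\|x-x'\|$. Then $x=(1-\tau)x'+\tau u$ with $\tau\le\|x-x'\|/\delta$. Paraconvexity gives

$$d(y',F(x))\le\tau\,d(y',F(u))+\kappa\tau\rho(u-x')\le\frac{m+1+3\kappa\delta\,\omega(3\delta)}{\delta}\,\|x-x'\|.\qquad\square$$

For the classical constraint systems, no Dini condition is needed on the smooth part.

**Corollary 5.3** *Let $G:X\rightrightarrows Y$ have closed convex graph. Let $g:X\to Y$ be strictly differentiable at $\bar x$, and let $\bar y\in g(\bar x)+G(\bar x)$. Then*

$$\operatorname{sel}(g+G)^{-1}(\bar y|\bar x)=\operatorname{reg}(g+G)(\bar x|\bar y).$$

***Proof*** Call the right-hand side $\mu$. We may assume that it is finite. Put

$$g_0(x):=g(\bar x)+Dg(\bar x)(x-\bar x),\qquad e:=g-g_0,\qquad F:=(g_0+G)^{-1}.$$

The regularity modulus of a locally closed multifunction is unchanged by adding a function that vanishes, and has Lipschitz modulus zero, at the reference point [8, Chap. 5]. Hence $\operatorname{lip}F(\bar y|\bar x)=\mu$. As $\operatorname{gph}F$ is closed and convex, Corollary 5.1 gives $\operatorname{sel}F(\bar y|\bar x)=\mu$.

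Fix $\mu<M<\ell$, and $\varepsilon>0$ with $M(1+\varepsilon\ell)\le\ell$. Let $\delta_1$ be a radius provided by Definition 1.2 for $F$ and $M$. Choose $\delta>0$ such that $e$ is $\varepsilon$-Lipschitz on $\mathbb B[\bar x,(1+2\ell)\delta]$ and $\delta+\varepsilon(1+2\ell)\delta<\delta_1$.

Let $y_0\in g(x_0)+G(x_0)$ with $\|x_0-\bar x\|<\delta$ and $\|y_0-\bar y\|<\delta$. Then $x_0\in F(y_0-e(x_0))$. So $F$ has an $M$-Lipschitz selection $f$ on $\mathbb B(\bar y,\delta_1)$ with $f(y_0-e(x_0))=x_0$. For $y\in\mathbb B(\bar y,\delta)$ and $x\in\mathbb B[x_0,2\ell\delta]$,

$$\|f(y-e(x))-x_0\|\le M(2\delta+2\varepsilon\ell\delta)\le2\ell\delta.$$

Thus $x\mapsto f(y-e(x))$ maps this closed ball into itself, with Lipschitz constant $M\varepsilon<1$. Its fixed point $s(y)$ satisfies $y\in g(s(y))+G(s(y))$, and $s(y_0)=x_0$. Finally, $s$ is Lipschitz with constant $M/(1-M\varepsilon)\le\ell$. □

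**Open problem 1** *In finite dimension, does (16) hold for subsmooth graphs without the Dini condition?*

## 6 On the Role of the Assumptions

The first example, which is classical, shows that some regularity of the graph is necessary.

***Example 6.1*** On $\mathbb C=\mathbb R^2$, put $F(re^{i\vartheta}):=\{\pm re^{i\vartheta/2}\}$. This multifunction is closed. It is $1$-Lipschitz, since halving the angle between two vectors does not increase their distance. It has no continuous selection on any circle around the origin. Hence $\operatorname{lip}F(0|0)=1$, while $\operatorname{sel}F(0|0)=\infty$.

Next, Lipschitz continuity cannot be improved to Fréchet differentiability, even for convex processes.

***Example 6.2*** On $\ell^2$, put $F(x):=\{y:\ y_n\ge|x_n|\text{ for all }n\}$. This is a closed, $1$-Lipschitz convex process. Let $s$ be any selection defined near a point $x$, and let $(e_n)$ be the canonical basis. For small $\tau>0$,

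$$\|s(x+\tau e_n)+s(x-\tau e_n)-2s(x)\|\ge|x_n+\tau|+|x_n-\tau|-2s_n(x)\ge2\tau-2s_n(x).$$

Since $s_n(x)\to0$ as $n\to\infty$, the map $s$ is not Fréchet differentiable at $x$.

Finally, a standard differentiation argument shows that uniform smoothness and uniform convexity cannot replace the Hilbert structure.

***Example 6.3*** Let $2<p<\infty$, and let $q$ be the conjugate exponent. By [4], there is an isomorphic embedding $T:\ell^2\to L^q$ with uncomplemented range. Then $Q:=T^*:L^p\to\ell^2$ is onto, so $F:=Q^{-1}$ is Lipschitz and has a closed linear graph.

Suppose that $F$ had a Lipschitz selection on a nonempty open set. This selection would be Gâteaux differentiable at some point [5, Chap. 6]. Its derivative $R$ would be a bounded linear operator with $QR=I$. Then $TR^*$ would be a projection of $L^q$ onto the range of $T$, which is impossible.

**Open problem 2** *Let $1<q<2$. Does every closed convex process from $\ell^2$ into $L^q$ with full domain have a Lipschitz selection?*

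## 7 Conclusions

For closed multifunctions between Hilbert spaces with a Dini-subsmooth graph, the Aubin property and metric regularity are realized by single-valued Lipschitz maps with the same moduli. These maps can be prescribed on arbitrary subsets near the reference point. For Lipschitz multifunctions with convex graph, the extension is global and preserves the constant. For Lipschitz multifunctions with convex domain and values, $\gamma$-paraconvexity is equivalent to an extension property with a loss of order $d^{2\gamma-2}$ on sets of diameter $d$.

## References

1. Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)
2. Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. **357**, 1275–1301 (2005)
3. Bartle, R.G., Graves, L.M.: Mappings between function spaces. Trans. Amer. Math. Soc. **72**, 400–413 (1952)
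4. Bennett, G., Dor, L.E., Goodman, V., Johnson, W.B., Newman, C.M.: On uncomplemented subspaces of $L_p$, $1<p<2$. Israel J. Math. **26**, 178–187 (1977)
5. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
6. Ciosmak, K.J.: Continuity of extensions of Lipschitz maps and of monotone maps. J. Lond. Math. Soc. **110** (2024)
7. Dontchev, A.L.: A local selection theorem for metrically regular mappings. J. Convex Anal. **11**, 81–94 (2004)
8. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
9. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641–1705 (2018)
10. Jourani, A.: Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications. Studia Math. **117**, 123–136 (1996)
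11. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
12. Messerschmidt, M.: A pointwise Lipschitz selection theorem. Set-Valued Var. Anal. **27**, 223–240 (2019)
13. Messerschmidt, M.: On the Lipschitz decomposition problem in ordered Banach spaces and its connections to other branches of mathematics. In: Positivity and Noncommutative Analysis. Birkhäuser, Cham (2019)
14. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Amer. Math. Soc. **76**, 334–339 (1970)
15. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
16. Ngai, H.V., Tron, N.H., Vu, N.V., Théra, M.: Variational analysis of paraconvex multifunctions. J. Optim. Theory Appl. **193**, 180–218 (2022)
17. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
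18. Przesławski, K., Yost, D.: Continuity properties of selectors and Michael's theorem. Michigan Math. J. **36**, 113–134 (1989)
19. Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. **1**, 130–143 (1976)
20. Rolewicz, S.: On $\gamma$-paraconvex multifunctions. Math. Japon. **24**, 293–300 (1979/80)
21. Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. **44**, 522–536 (1938)
22. Ursescu, C.: Multifunctions with convex closed graph. Czechoslovak Math. J. **25**, 438–441 (1975)
23. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)
24. Wells, J.H., Williams, L.R.: Embeddings and Extensions in Analysis. Springer, Berlin (1975)
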